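# How Much Redundancy Do Undependable Workers Need in Decentralized Network Supercomputing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized network supercomputing, $n$ synchronous processors with no master must all learn the results of $t\ge n$ independent tasks. Processors may crash. Processor $i$ gets each execution wrong independently with an unknown probability $p_i$, and the average of these probabilities over the live processors stays below $\frac12$ by a known constant. The algorithm of Davtyan, Konwar, Russell and Shvartsman repeats every task a logarithmic number of times, however good the workers are. We determine how much repetition is needed.

Let the $p_i$ be drawn independently from any distribution $\mu$ whose mean is below $\frac12$ by a constant. Let an oblivious adversary, which does not see the draws, leave at least $\ln^3 t$ processors alive. We give one algorithm, knowing neither $\mu$ nor the crash schedule, whose work (idle steps included) is $O(W^*+n\log^* n)$ with high probability, where
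$$W^*=\min_{T\ge0}\Big\{W(T)+\frac{t\ln t}{J_T(\mu)}\Big\}.$$
Here $W(T)$ counts the processor steps available in the first $T$ rounds, and $J_T(\mu)$ is an explicit measure of the trust a worker earns in $T$ tests. Work $\Omega(W^*)$ is necessary even with an infallible master that knows $\mu$ and the schedule. The additive term cannot be removed.

For example, suppose $t=n$, a linear number of processors survive, and each worker is either perfect or errs at a constant rate, both with constant probability. Then the optimal work is $\Theta(n\sqrt{\log n})$. For adversarially fixed $p_i$ and any number of oblivious crashes, the same algorithm is correct with high probability, using $O(t\log t)$ work and $O(n\log t\log\log t)$ messages.

## 1 Introduction

A network supercomputer distributes a large collection of tasks over machines that it does not control. Some of these machines disappear, and some return wrong answers. The usual defense is to perform each task several times and vote. The number of repetitions multiplies the cost of the whole computation, so it is the main quantity to optimize.

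Davtyan, Konwar, Russell and Shvartsman [1] showed that this defense needs no master. In their model every worker has its own error probability, only the average over the live workers is bounded, and almost all workers may crash. With polynomially many survivors, their algorithm has work $O(t\log n\log\log n)$ and sends $O(n\log n\log\log n)$ messages. With polylogarithmically many, the bounds are $O(tn^\varepsilon)$ and $O(n^{1+\varepsilon})$. They leave open both lower bounds and bounds that reflect the failures that actually occur.

Their algorithm collects $\Omega(\log n)$ results for every task, even when many workers never err. Exploiting the good workers looks expensive, because nobody knows who they are. To estimate the reliability of every worker with high confidence takes $\Theta(\log n)$ rounds in [3], and for $t=n$ this is as long as the computation itself.

However, it is not necessary to classify every worker correctly. Suppose $t=n$, half of the workers are perfect, and the rest err at a constant rate. After $T$ tests, a random worker with a clean record errs with probability $e^{-\Theta(T)}$. So $O(\log n/T)$ votes of such workers settle a task, and the computation takes $O(T+\log n/T)$ rounds. The best choice is $T=\sqrt{\log n}$. We show that this trade-off, suitably formulated, describes the cost for every distribution of reliabilities, and that a decentralized algorithm can attain it without knowing the distribution.

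**Contributions.** We consider synchronous, reliable message passing with an oblivious adversary. Executions err independently, and a constant margin between the average error probability and $\frac12$ is known. Work counts all steps of live processors until they halt.

1. We define the *credibility* $J_T(\mu)$ of a population after $T$ tests, and the benchmark $W^*$ displayed in the abstract.

2. We present algorithm DACS. With high probability it is correct, sends $O(n\log t\log\log t)$ messages, and has the following work (Theorem 1).

   a) If the $p_i$ are independent draws from $\mu$, independent of the crash schedule, and at least $\ln^3t$ processors survive, the work is $O(W^*+n\log^*n)$.

   b) If the $p_i$ are fixed by the adversary and at least one processor survives, an analogous bound holds in terms of the live populations. It never exceeds $O(t\log t)$. For $t$ polynomial in $n$, this improves the work bounds of [1] in both of its models, with no increase in the message bound.

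3. We prove matching lower bounds.

   a) For every $\mu$ and every crash schedule, work $\Omega(W^*)$ is necessary, even for an infallible master that knows both (Theorem 2). Hence, in the setting of 2a) with $t\ge n\log^*n$, a master that knows the distribution and all future crashes saves only a constant factor.

   b) The term $n\log^*n$ is necessary on some schedules for every algorithm that is not told the schedule (Theorem 3).

4. We evaluate the bounds (Corollary 2). With independent draws and $\Omega(n)$ survivors, the optimal work is as follows.

| Distribution of the $p_i$ | Optimal work | For $t=n$ |
|---|---|---|
| bounded away from $0$ and $1$ | $\Theta(t\log t)$ | $\Theta(n\log n)$ |
| half perfect, half uniform on $[0,\frac12]$ | $\Theta\big(\frac{t\log t}{\log(t\log t/n)}\big)$ | $\Theta\big(\frac{n\log n}{\log\log n}\big)$ |
| a constant fraction perfect, the rest at one constant rate | $\Theta(t+\sqrt{nt\log t})$ | $\Theta(n\sqrt{\log n})$ |

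In particular, constant redundancy suffices whenever $t\ge n^{1+\Omega(1)}$ and a constant fraction of the live workers is always perfect, whatever the other error probabilities are, subject to the average bound.

**Prior work.** The decentralized model comes from Davtyan et al. [2, 1]. The papers [3, 4] add estimation of individual reliabilities. For $t>n$, the paper [1] treats a chunk of $t/n$ tasks as a single task. We let every execution err separately, so our bounds contain $\log t$, and we compare with [1] only for polynomial $t$.

With a master, the problem was studied by Fernández et al. [5] and by Konwar, Rajasekaran and Shvartsman [6]. The latter consider the two-type population in the last row of the table and give $O(\log n)$-round algorithms for $n$ tasks. They also give a lower bound in their own setting, on which we do not rely. Supervised computing [7, 8] tolerates adversarial workers, but uses a reliable supervisor and verification of results.

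Our error model is the one-coin model of Dawid and Skene [9]. Karger, Oh and Shah [10] determine the number of queries needed for the worst distribution of a given collective quality, with workers that cannot be reused. They point to reputation as the way to gain from adaptivity. Khetan and Oh [11] treat tasks of varying difficulty. Gao, Lu and Zhou [12] find the exact error exponent when reliabilities are known or can be estimated accurately. In our setting the number of tests per worker is limited by the running time and is often too small for such estimates.

We borrow several ideas. Spot-checking and credibility-weighted voting are due to Sarmenta [13]. Voting until a margin is reached is Wald's sequential test [14], used for volunteer computing by Brun et al. [15]. Judging a worker by all workers with the same record is the empirical Bayes method of Robbins [16]. Flipping one input bit at a time is a standard approach to lower bounds for noisy computation [17]. Self-elected coordinators were used against oblivious crashes by Gilbert and Kowalski [18]. A term $n\log^*n$ appears in the Do-All upper bound of Chlebus and Kowalski [19]; see [20] for Do-All in general, where results are never wrong.

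**Document structure.** Section 2 defines the model and the benchmark. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds and evaluates the benchmark. Section 6 lists limitations and open problems.

## 2 Model of Computation and Definitions

**System model.** Processors have identifiers in $[n]$ and proceed in synchronous rounds. A round consists of a send step, a receive step and a compute step. In the compute step a processor may perform one task and any polynomial local computation. Messages are reliable and arrive in the round in which they are sent. As in [1], message size is not restricted, and a processor may send to many others in one round.

**Tasks.** There are $t\ge n$ tasks with unknown results $x=(x_1,\dots,x_t)\in\{0,1\}^t$. Performing tasks is the only source of information about $x$. When processor $i$ performs task $j$, it obtains $1-x_j$ with probability $p_i$ and $x_j$ otherwise, independently of all other executions. Throughout, $L=\ln t$.

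**Models of adversity.** The adversary fixes a *crash schedule* in advance. The schedule says which processors crash and at which point. For a crash during a send step, it also says which destinations still receive their messages. At least one processor never crashes. Let $P_r$ be the set of processors that the schedule does not crash before round $r$, and let
$$W(T)=\sum_{r=1}^T|P_r|.$$
A constant $\zeta\in(0,\frac14]$ is known to the algorithm. We use two models.

- **Model $\mathcal F_{fix}$.** The adversary fixes the $p_i$. For every $r$, their average over $P_r$ is at most $\frac12-\zeta$. This includes both models of [1].
- **Model $\mathcal F_{iid}$.** The adversary fixes the schedule and a distribution $\mu$ on $[0,1]$ with mean at most $\frac12-2\zeta$. At least $L^3$ processors never crash. The $p_i$ are then drawn independently from $\mu$, which may depend on $n$ and $t$.

**Measures of efficiency.** An execution is *correct* if every processor halts or crashes, and every processor that halts outputs $x$. *Work* is the total number of rounds that processors spend before halting or crashing, whether or not they perform tasks. *Message complexity* counts point-to-point messages.

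*Whp* means with probability $1-O(1/t)$. We assume that $t$ is sufficiently large. Unless stated otherwise, hidden constants and the positive constants $c_1,c_2,\dots$ depend only on $\zeta$.

**Credibility.** For $z\in[0,1]$ let
$$z^*=\min(z,1-z),\qquad \psi(z)=\ln\frac1{z(1-z)+1/t}.$$
Given a distribution $\nu$ and an integer $s\ge0$, draw $p\sim\nu$ and then $K\sim\mathrm{Bin}(s,p)$. Thus $K$ is the number of errors of a random worker in $s$ tests. Define
$$\pi_s(k)=\mathbb E[p\mid K=k],\qquad J_s(\nu)=\mathbb E\,\psi(\pi_s(K)).$$
The benchmark for a distribution $\mu$ and a crash schedule is
$$W^*=\min_{T\ge0}\{W(T)+tL/J_T(\mu)\}.$$

To treat both models together we define $\underline J_T$. In $\mathcal F_{iid}$ it is $J_T(\mu)$. In $\mathcal F_{fix}$, call $S$ a *snapshot* if $P_{r+1}\subseteq S\subseteq P_r$ for some $r$ with $|P_{r+1}|\ge|P_r|/2$. Let $\nu_S$ be the empirical distribution of the $p_i$ on $S$, and let $\underline J_T$ be the minimum of $J_T(\nu_S)$ over all snapshots. Without crashes, this is the credibility of the initial population.

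## 3 Algorithm Description

Algorithm DACS (Decentralized Algorithm with Credibility Scoring) runs in *frames* of seven rounds. In each frame a processor performs three executions. The first gives it a record. The second measures how reliable the processors with that record are. The third is a vote on an unsettled task. Occasionally a processor elects itself coordinator for one frame, weighs the recent votes, and announces the outcome.

The parameters are $\eta=\zeta/4$, $\delta=t^{-1/10}$, and a constant $\mathfrak A$ fixed in Section 4.4. Figure 1 gives the code.

**Local knowledge and state.** A *table* is a partial assignment of results to tasks. A *summary* $\sigma$ contains:

- its frame $f(\sigma)$ and its coordinator, which together identify it;
- a head count $m(\sigma)$;
- a real score for each task;
- a table, whose set of missing tasks we denote by $U(\sigma)$.

The *root* summary has frame $0$, head count $n$, zero scores and an empty table. Each processor keeps a log of its executions, its own table, a counter $h$ of polls received, and one summary called its *view*. Initially the view is the root, the table is empty, and $h=0$.

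---

**Figure 1: Algorithm DACS, frame $f=1,2,\dots$ at processor $i$.** "All" includes $i$ itself.

1. *Label.* Perform task 1 and log the result.
2. *Check.* Perform task 1 again and log the result.
3. *Vote.* If $U(\text{view})\neq\emptyset$, perform a uniformly random task from it and log the task and the result. In either case log the identity of the view.
4. *Poll.* With probability $(\mathfrak AL/t)\,2^{-\lfloor h/(13\mathfrak AL)\rfloor}$, become a coordinator and send `poll` to all. Add the number of polls received to $h$.
5. *Reply.* Send the log and the table to every processor whose poll was received in this frame.
6. *Announce.* If a coordinator, send the result of Summarize to all. Merge the tables of all received summaries into the own table. If any summary was received, the one with the largest coordinator identifier becomes the view.
7. *Halt.* If a coordinator that announced a complete table, send `halt` to all. On receiving `halt`, output the own table and halt.

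**Summarize**, at a coordinator in frame $f$, with view $\rho$ and replies from the set $S$:

1. The *window* is $S\times\{f(\rho)+1,\dots,f\}$. Let $Z$ be its size. Start from the scores of $\rho$.
2. If $|S|\ge(1-\eta)m(\rho)$ and $Z\ge t^{0.9}$, *accept* the window and do the following.
   - Let $b$ be the majority of the check results in the window.
   - The *label* of $i\in S$ is the number of ones among its $f$ label results.
   - Partition the pairs $(i,g)$ of the window into *classes*, according to the label of $i$ and the view with which $i$ voted in frame $g$.
   - For each class $\Gamma$, let $\hat\varepsilon$ be the fraction of its check results that differ from $b$, and let $\beta=\hat\varepsilon^{\,*}+\delta$.
   - If $|\Gamma|\ge t^{1/4}$ and $\beta\le\frac12-\frac\zeta4$, set $w_\Gamma=\pm\frac12\ln\frac{1-\beta}\beta$, with sign $+$ exactly when $\hat\varepsilon<\frac12$. Otherwise set $w_\Gamma=0$.
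   - For each vote in $\Gamma$, on task $j$ with result $y$, add $w_\Gamma(2y-1)$ to the score of $j$.
3. Merge the tables received from $S$. Enter each missing task whose score has absolute value at least $10L$, with result $1$ if the score is positive and $0$ otherwise.
4. Return the summary with frame $f$, head count $|S|$, these scores and this table.

---

**Control flow.** We call $\rho$ the *parent* of the new summary. Following parents back to the root gives the *chain* of a summary. The windows along a chain cover disjoint intervals of frames, so no vote is counted twice.

Several coordinators may act in one frame, and one may crash in the middle of an announcement. Views may therefore differ, and the algorithm never runs consensus on them. Classes are separated by view so that all votes in a class are drawn from the same set of tasks. Conflicting table entries, which whp never arise, are resolved arbitrarily.

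**Reaching termination.** A `halt` message is sent only after a complete table has reached all live processors. Thus processors that halt early do not deprive the others of any result.

## 4 Algorithm Analysis

### 4.1 Foundational Lemmas

**Lemma 1 (Chernoff–Hoeffding bounds, see [21]).** *Let $X$ be a sum of $m$ independent random variables.*

1. *If each takes values in an interval of length $\ell$, then $\Pr[|X-\mathbb EX|\ge a]\le2e^{-2a^2/(m\ell^2)}$.*
2. *If each takes values in $[0,\ell]$, then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/(8\ell)}$.*
3. *If each takes values in $\{0,1\}$ and $\mathbb EX\le a$, then $\Pr[X\ge4a]\le e^{-a}$.*

By part 1, in $\mathcal F_{iid}$ the average of the $p_i$ over each of the at most $n$ distinct sets $P_r$ is at most $\frac12-\zeta$ whp. So we may use this bound in both models.

**Lemma 2.**

1. *The function $\psi$ is convex, $1\le\psi\le L$, and $\ln\frac1{z^*+1/t}\le\psi(z)\le\ln\frac2{z^*+1/t}$.*
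2. *$1\le J_0(\nu)\le J_1(\nu)\le\dots\le\mathbb E_{p\sim\nu}\psi(p)\le L$.*
3. *If $y^*\le z^*+2\delta$, then $\psi(y)\ge\psi(z)/10-2$.*

**Proof.** The function $\psi$ is the negative logarithm of a positive concave function. Its bounds follow from $z^*/2\le z(1-z)\le\min(z^*,\frac14)$.

The number of errors is a sufficient statistic for $p$. So $\pi_s(K)$ is the conditional expectation of $p$ given the first $s$ tests, and part 2 follows from Jensen's inequality.

For part 3, note that $y^*+1/t\le4(z^*+1/t)^{1/10}$. By part 1, $\psi(y)\ge(\psi(z)-\ln2)/10-\ln4$. ∎

A *slot* is a pair $(i,f)$ such that $i$ has neither crashed nor halted at the start of frame $f$. Work is at most seven times the number of slots. A slot is *safe* if its processor does not crash during that frame. At most $n$ slots are unsafe.

Give each slot an independent uniform variable $\xi\in[0,1]$. The processor becomes a coordinator when $\xi$ is at most its current election probability.

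Fix a *budget* $B=2^kt\le t^{1.01}$, where $k\ge0$ is an integer. The *horizon* is the longest initial sequence of frames containing at most $B$ slots. The *endless execution* is the execution in which step 7 does nothing.

**Lemma 3.** *In the real execution, and also in the endless one, the following holds whp. The horizon contains fewer than $13(k+1)\mathfrak AL$ elections, and all election probabilities in it are at least $\mathfrak AL/B$.*

**Proof.** Election probabilities never exceed $\mathfrak AL/t$, and $n\le t$. By Lemma 1(3) and a union bound, whp each of the following numbers is at most $4\mathfrak AL$:

- the number of elections in unsafe slots;
- the number of elections in any one frame of the horizon;
- the number of slots in the horizon with $\xi\le\mathfrak AL/B$.

The last bound also holds in the real execution, since the variables $\xi$ of successive slots are fresh.

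Consider the first frame, if any, by whose end there have been at least $(13k+4)\mathfrak AL$ elections. At that point there have been at most $(13k+8)\mathfrak AL$, and every running processor has received at least $13k\mathfrak AL$ polls. All later election probabilities are therefore at most $\mathfrak AL/B$. The total number of elections is at most $(13k+12)\mathfrak AL$. Hence $\lfloor h/(13\mathfrak AL)\rfloor\le k$ throughout the horizon. ∎

Until Theorem 1 we study the horizon of the endless execution. In this execution the coordinators, the sets $S$, the parents and the identities of all views depend only on the crash schedule and the variables $\xi$. They do not depend on any task result.

By Lemma 3 we may assume that there are at most $L^3$ summaries. We consider only summaries whose coordinator is live at the start of step 6. If the reply round of such a summary is $r$, then
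$$P_{r+1}\subseteq S\subseteq P_r.\tag{1}$$

Call a frame a *sync frame* if it has a safe slot with $\xi\le\mathfrak AL/B$. By Lemma 3 the processor of that slot is a coordinator, and its announcement reaches all live processors.

**Lemma 4.** *Whp, any collection of at most $3L/\eta$ disjoint intervals of frames of the horizon, none containing a sync frame, contains at most $B/5+n$ slots in total.*

**Proof.** Put $a=\sqrt{\mathfrak A}$; Section 4.4 ensures $a\ge120/\eta$. List the safe slots in order of frames, and cut the list into blocks of length $d=\lceil B/(aL)\rceil\le2B/(aL)$. There are at most $aL$ full blocks.

Call a full block *empty* if none of its slots has $\xi\le\mathfrak AL/B$. Blocks are empty independently, each with probability at most $e^{-a}$. So the probability that at least $aL/20$ blocks are empty is at most $2^{aL}e^{-a^2L/20}\le t^{-10}$.

The safe slots of an interval without sync frames consist of empty blocks and at most two pieces shorter than $d$. The total number of slots is therefore at most
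$$\frac{aL}{20}d+\frac{6L}\eta d+n\le\frac B{10}+\frac{12B}{\eta a}+n\le\frac B5+n.\qquad∎$$

### 4.2 Analysis of Weights and Scores

In this subsection the variables $\xi$ are fixed. For a class $\Gamma$, let $\varepsilon_\Gamma$ be the average of $p_i$ over the pairs $(i,g)\in\Gamma$. The *gain* of an accepted window is $G=\sum_\Gamma|\Gamma|\,|w_\Gamma|$.

**Lemma 5.** *Whp, in every accepted window, each class with $|\Gamma|\ge t^{1/4}$ satisfies $|\hat\varepsilon-\varepsilon_\Gamma|\le\delta$, and*
$$G\ge c_1\sum_\Gamma|\Gamma|\,\psi(\varepsilon_\Gamma).$$

**Proof.** Condition on the $p_i$ and on all label results. This fixes the classes and leaves the check results independent.

Let $r$ be the reply round. Applying (1) to the parent gives $m(\rho)\ge|P_r|$, which also holds if the parent is the root. So acceptance implies $|S|\ge(1-\eta)|P_r|$. The average of $p_i$ over $S$, and hence over the window, is at most
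$$\frac{1/2-\zeta}{1-\eta}\le\frac12-\frac{3\zeta}4.\tag{2}$$
Since $Z\ge t^{0.9}$, Lemma 1(1) gives $b=x_1$ whp. It also shows that in a class of size at least $t^{1/4}$, the fraction of wrong checks is within $\delta$ of $\varepsilon_\Gamma$, except with probability $2\exp(-2t^{1/20})$. A union bound proves the first claim.

The number of distinct labels is at most $\min(|S|,f+1)\le\sqrt{2|S|f}\le\sqrt{2B}$, and there are at most $L^3$ views. So the classes of size less than $t^{1/4}$ contain at most $t^{0.8}$ pairs in total. Call the other classes *large*. We bound $G$ in two ways.

First, by (2) and Markov's inequality, at least $\zeta Z/2$ pairs lie in classes with $\varepsilon_\Gamma\le\frac12-\frac\zeta2$. A large class of this kind has $\beta\le\frac12-\frac\zeta4$, so $|w_\Gamma|\ge\tanh|w_\Gamma|=1-2\beta\ge\zeta/2$. Therefore $G\ge\zeta^2Z/8$.

Second, every large class satisfies $|w_\Gamma|\ge\psi(\varepsilon_\Gamma)/20-2$. If $w_\Gamma\ne0$, this follows from $\psi(\beta)\le2|w_\Gamma|+\ln4$, the inequality $\beta\le\varepsilon_\Gamma^*+2\delta$, and Lemma 2(3). If $w_\Gamma=0$, then $\varepsilon_\Gamma^*\ge\frac14$ and the right side is negative. Summing over classes and using $Lt^{0.8}\le Z$,
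$$G\ge\frac1{20}\sum_\Gamma|\Gamma|\psi(\varepsilon_\Gamma)-3Z.$$
Substituting $Z\le8G/\zeta^2$ gives the second claim. ∎

Next we show that the labels recover the credibility of the population, although the algorithm does not know its distribution.

**Lemma 6.** *Fix $T\ge0$. Whp, every accepted window of a summary with frame $f\ge T$, whose set $S$ is a snapshot, has gain $G\ge c_2Z\underline J_T$.*

**Proof.** Let $m=|S|$, so that $mf\ge Z\ge t^{0.9}$. Let $K_i$ be the number of errors among the $f$ label results of $i$. Grouping by $K_i$ is the same as grouping by label. Let $S_k=\{i\in S:K_i=k\}$, let $\varepsilon_k$ be the average of $p_i$ over $S_k$, and put
$$\Phi=\sum_k|S_k|\psi(\varepsilon_k).$$
The classes refine the sets $S_k\times\{f(\rho)+1,\dots,f\}$. By convexity, $\sum_\Gamma|\Gamma|\psi(\varepsilon_\Gamma)\ge(Z/m)\Phi$.

Let $\nu=\nu_S$ in $\mathcal F_{fix}$ and $\nu=\mu$ in $\mathcal F_{iid}$. By Lemma 5 and Lemma 2(2), it suffices to prove $\Phi\ge mJ_f(\nu)/60$ with probability $1-t^{-10}$. Since $\Phi\ge m$, it is enough to show that $\Phi\ge m(J_f(\nu)/10-3)$ or that $\Phi\ge m(J_f(\nu)/20-2)$.

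In both models the pairs $(p_i,K_i)$ are independent. Their laws, averaged over $i\in S$, give the law of $(p,K)$ in the definition of $J_f(\nu)$.

*Case $m\ge t^{0.4}$.* For each $k$ of positive probability, let $o_k(z)=z$ if $\pi_f(k)\le\frac12$ and $o_k(z)=1-z$ otherwise. Put
$$y_k=\frac1{10}\ln\frac1{\pi_f(k)^*+1/t},\qquad Y_i=y_{K_i}-\big(o_{K_i}(p_i)+1/t\big)e^{y_{K_i}}.$$
For all $z>0$ and all $y$ we have $\ln(1/z)\ge y-ze^y$. Hence
$$\psi(\varepsilon_k)\ge\ln\frac1{o_k(\varepsilon_k)+1/t}\ge y_k-\big(o_k(\varepsilon_k)+1/t\big)e^{y_k}.$$
Since $o_k$ is affine, summing gives $\Phi\ge\sum_{i\in S}Y_i$. The $Y_i$ are independent, $|Y_i|\le3t^{0.1}$, and
$$\frac1m\sum_i\mathbb EY_i=\mathbb Ey_K-\mathbb E\big(\pi_f(K)^*+1/t\big)^{0.9}\ge\frac{J_f(\nu)-\ln2}{10}-1.$$
By Lemma 1(1), the sum deviates from its mean by more than $m$ with probability at most $2\exp(-t^{0.2}/18)$. Otherwise $\Phi\ge m(J_f(\nu)/10-3)$.

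*Case $m<t^{0.4}$.* Now $f\ge t^{0.5}$. By Lemma 1(1), $|K_i/f-p_i|\le\delta$ for all $i\in S$, except with probability $2m\exp(-2t^{0.3})$. Then $|\varepsilon_k-p_i|\le2\delta$ for $i\in S_k$, and Lemma 2(3) gives
$$\Phi\ge\frac1{10}\sum_{i\in S}\psi(p_i)-2m.$$
In $\mathcal F_{fix}$ the sum equals $m\,\mathbb E_\nu\psi(p)$. In $\mathcal F_{iid}$ we have $m\ge L^3$, so by Lemma 1(2) the sum is at least half of this value, except with probability $e^{-L^2/8}$. Finally, $\mathbb E_\nu\psi(p)\ge J_f(\nu)$. So $\Phi\ge m(J_f(\nu)/20-2)$. ∎

Write $U_\Gamma$ for the set of missing tasks of the view of class $\Gamma$. The table of a summary $\sigma$ contains the table of its parent and the tables of all views used in its window. Hence $U(\sigma)\subseteq U_\Gamma$ for every class $\Gamma$ in the chain of $\sigma$. When $U(\sigma)\ne\emptyset$, define the *exposure*
$$X(\sigma)=\sum_{\Gamma\text{ in the chain of }\sigma}\frac{|\Gamma|\,|w_\Gamma|}{|U_\Gamma|}.$$

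**Lemma 7.** *Whp all table entries are correct, and every summary with $U(\sigma)\neq\emptyset$ satisfies*
$$|U(\sigma)|\le et\cdot\exp\Big(-\frac{\zeta X(\sigma)}{160L}\Big).$$

**Proof.** Condition on the $p_i$ and on all label and check results, assuming the conclusion of Lemma 5. All classes and weights are now fixed. Only the votes remain random.

Fix $\sigma$, and let $D_j$ be $2x_j-1$ times the score of $j$ in $\sigma$. A vote on $j$ in class $\Gamma$ adds $w_\Gamma$ to $D_j$ if it is correct, and $-w_\Gamma$ otherwise. For a set $I$ of tasks, let $D_\Gamma(I)$ be the contribution of $\Gamma$ to $\sum_{j\in I}D_j$.

Reveal the votes in increasing order of the frame of the view with which they were cast. A summary of frame $g$ depends only on votes whose views have frames less than $g$. So $U_\Gamma$ is known before the votes of $\Gamma$ are revealed, and these votes are then independent.

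Let $w=|w_\Gamma|>0$, let $\emptyset\ne I\subseteq U_\Gamma$, let $\lambda\in(0,1]$, and put $y=\lambda w$. Averaged over $\Gamma$, the probability that a vote contributes $-w$ is $\varepsilon_\Gamma$ if $w_\Gamma>0$, and $1-\varepsilon_\Gamma$ if $w_\Gamma<0$. By Lemma 5 it is at most $\beta$ in both cases. Each vote falls in $I$ with probability $|I|/|U_\Gamma|$. Using $1+u\le e^u$, we obtain the conditional bound
$$\mathbb E\,e^{-\lambda D_\Gamma(I)}\le\exp\Big(\frac{|I|\,|\Gamma|}{|U_\Gamma|}(\varphi-1)\Big),\qquad \varphi=\beta e^y+(1-\beta)e^{-y}=\frac{\cosh(w-y)}{\cosh w}.\tag{3}$$
The last equality uses $\tanh w=1-2\beta$. In particular $\varphi\le1$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$-\ln\varphi=\int_{w-y}^w\tanh u\,du\ge\frac y2\tanh w\ge\frac{\zeta y}4.$$
For $\lambda=1/L$ we have $y\le1$, because $w\le L/20$. In that case $\varphi-1\le-\zeta w/(8L)$.

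*Correctness.* Take $\lambda=1$ and $I=\{j\}$. Classes with $j\notin U_\Gamma$ contribute nothing. Applying (3) successively gives $\mathbb Ee^{-D_j}\le1$, so $\Pr[D_j\le-10L]\le t^{-10}$. A union bound over tasks and summaries shows that no wrong entry is created.

*Missing tasks.* Take $\lambda=1/L$ and a set $I$ of size $a\ge1$. Let
$$M_I=\prod_\Gamma\mathbf 1[I\subseteq U_\Gamma]\,\exp\Big(-\frac{D_\Gamma(I)}L+\frac{\zeta a|\Gamma|\,|w_\Gamma|}{8L|U_\Gamma|}\Big),$$
where the product is over the chain, and a factor is zero if its indicator is zero. By (3), $\mathbb EM_I\le1$.

By Markov's inequality, $M_I\le(et/a)^{10a}$ holds simultaneously for all nonempty $I$, except with probability
$$\sum_{a=1}^t\binom ta\Big(\frac{et}a\Big)^{-10a}\le\sum_{a=1}^t\Big(\frac{et}a\Big)^{-9a}\le t^{-8}.$$
Now take $I=U(\sigma)$. All indicators equal one, and $D_j<10L$ for every $j\in I$. So $M_I\ge\exp\big(a(\zeta X(\sigma)/(8L)-10)\big)$, and therefore
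$$\frac{\zeta X(\sigma)}{8L}\le10+10\ln\frac{et}a\le20\ln\frac{et}a.$$
This is the stated bound. A union bound over summaries completes the proof. ∎

### 4.3 Analysis of Work and Communication

Choose $T$ to minimize $W(T)+tL/\underline J_T$, and put $R=tL/\underline J_T$. Then $R\ge t$. Comparison with $T=0$ gives $W(T)+R\le tL$. Let $B$ be the least number of the form $2^kt$ with
$$B\ge C\,\big(W(T)+R+n\log^*t\big),\tag{4}$$
where $C$ is a sufficiently large constant. Then $B=O(tL)$, so both $B$ and $4B$ are admissible budgets.

**Lemma 8.** *Whp, in some frame of the horizon of the endless execution, a coordinator that survives the frame announces a complete table.*

**Proof.** Assume the conclusions of Lemmas 3–7, and suppose that there is no such frame. We bound the number of slots in the horizon and contradict (4).

Let $s_1<s_2<\cdots$ be the sync frames of the horizon, and let $s_0=0$. *Gap* $l$ consists of the frames $s_{l-1}+1,\dots,s_l$. Let $z_l$ be its number of slots. Let $n_f$ be the number of processors live at the start of frame $f$, with $n_0=n$.

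After frame $s_l$, every view has frame at least $s_l$. Consequently the chain of every summary with frame at least $s_l$ contains a summary with frame exactly $s_l$. The windows of such a chain therefore partition the frames of each of the gaps $1,\dots,l$.

Let $u_l$ be the largest $|U(\sigma)|$ among summaries of the horizon with frame at least $s_l$. By our supposition $u_l\ge1$. Every vote in gap $l$ uses a view with at most $u_{l-1}$ missing tasks.

*Step 1: classifying the gaps.* We assign each gap the first of the following types that applies.

- *Early:* $s_{l-1}<T$.
- *Small:* $z_l<t^{0.95}$.
- *Lossy:* $n_{s_l+1}<(1-\eta)n_{s_{l-1}}$.
- *Productive:* all remaining gaps.

All early gaps, except possibly the last, lie within the first $T$ frames. Together those contain at most $\sum_{f\le T}n_f\le W(T)$ slots.

There are at most $L^3$ gaps, so the small gaps contain at most $t$ slots.

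Since $s_{l+1}\ge s_l+1$, the population decreases of lossy gaps whose indices have the same parity occur over disjoint periods. Thus there are at most $2L/\eta$ lossy gaps. Their last frames contain at most $2n/\eta$ slots in total, by summing two geometric series.

*Step 2: productive gaps create exposure.* Consider a productive gap $l$ and a chain passing through it. Each window of the chain in this gap satisfies
$$|S|\ge n_{s_l+1}\ge(1-\eta)n_{s_{l-1}}\ge(1-\eta)m(\rho).$$
By (1), its set $S$ is a snapshot. These windows contain at least $(1-\eta)z_l$ pairs in total. The ones rejected for having $Z<t^{0.9}$ contain at most $L^3t^{0.9}\le z_l/4$ pairs. So the accepted windows contain at least $z_l/2$ pairs, and by Lemma 6 their total gain is at least $c_2z_l\underline J_T/2$.

Apply Lemma 7 to a summary attaining $u_l$. For a suitable constant $c_3$ we get, for every $l\ge0$,
$$1\le u_l\le et\cdot e^{-Y_l},\qquad\text{where}\qquad Y_l=\frac{c_3t}R\sum_{\text{productive }j\le l}\frac{z_j}{u_{j-1}}.$$
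In particular $Y_l\le L+1$. Moreover, every productive gap satisfies
$$Y_l-Y_{l-1}\ge c_4\,\frac{z_l}R\,e^{Y_{l-1}},\qquad c_4=c_3/e.\tag{5}$$

*Step 3: counting the slots in productive gaps.* Call a productive gap *long* if $z_l>Re^{-Y_{l-1}/2}$, and *short* otherwise. By (5), a long gap increases $Y$ from $y$ to at least $y+c_4e^{y/2}$. Since $Y$ is nondecreasing and at most $L+1$, there are $O(\log^*t)$ long gaps.

For an integer $y\ge0$, consider the short gaps with $Y_{l-1}\in[y,y+1)$. The last of them has at most $Re^{-y/2}$ slots. The others increase $Y$ by at most $1$ in total, so by (5) they have at most $Re^{-y}/c_4$ slots. Summing over $y$, the short gaps contain $O(R)$ slots.

*Step 4: the remaining slots.* It remains to count the lossy gaps, the long gaps, the last early gap, and the frames after the last sync frame. Remove the last frame from each of these gaps. What is left is a collection of at most $3L/\eta$ intervals without sync frames, which by Lemma 4 contains at most $B/5+n$ slots. The removed frames contain $2n/\eta+O(n\log^*t)$ slots.

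The horizon has more than $B-n$ slots. Adding all contributions gives
$$B\le\frac B5+W(T)+O(R+n\log^*t).$$
The hidden constant does not depend on $C$. This contradicts (4) when $C$ is large. ∎

**Theorem 1.** *In both models $\mathcal F_{fix}$ and $\mathcal F_{iid}$, whp algorithm DACS is correct, sends $O(n\log t\log\log t)$ messages, and has work*
$$O\Big(\min_{T\ge0}\Big\{W(T)+\frac{t\ln t}{\underline J_T}\Big\}+n\log^*n\Big).$$
*In particular, the work is $O(t\log t)$ in both models and $O(W^*+n\log^*n)$ in $\mathcal F_{iid}$.*

**Proof.** The real and the endless execution coincide until the first `halt` message is sent. By Lemma 8, whp this happens within the first $B$ slots. At that moment every live processor has a complete table, which is correct by Lemma 7. Tables never change afterwards, so all outputs are correct.

From then on, any election in a safe slot makes all remaining processors halt in that frame. Apply Lemma 3 to the real execution with budget $4B$. Throughout this larger horizon, election probabilities are at least $\mathfrak AL/(4B)$. If the execution outlasts this horizon, then the horizon contains at least $4B-n-B-n\ge B$ safe slots after the frame of the first `halt`, none with $\xi\le\mathfrak AL/(4B)$. This has probability at most $t^{-\mathfrak A/4}$.

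So whp the work is at most $28B$. The work bound follows from (4), since $n\log^*t=O(t+n\log^*n)$ and $R\ge t$.

Each election causes at most $4n$ messages. By Lemma 3 there are $O(L\log(4B/t))=O(L\log L)$ elections. ∎

### 4.4 Finalizing Algorithm Parameterization

Take $\mathfrak A=(480/\zeta)^2$. This gives $\sqrt{\mathfrak A}=120/\eta$, as Lemma 4 requires, and it suffices for the union bounds in Lemma 3 and Theorem 1. The quantities $T$, $\underline J_T$, $B$ and $C$ occur only in the analysis. The code depends only on $n$, $t$ and $\zeta$.

## 5 Lower Bounds

### 5.1 A Master That Knows the Distribution

We now add an infallible master. It knows $\mu$ and the whole crash schedule, sees every result at once, and assigns tasks adaptively. Its own computation and communication are free. It can simulate any decentralized algorithm.

The difficulty is that the master can learn about workers while using them, and can assign tasks according to what it has learned. The next proof handles this with a bound that holds for each transcript separately, whatever the assignment.

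**Lemma 9.** *Fix a crash schedule, a distribution $\mu$ and $T\ge0$. Let $x$ be uniform, and let the $p_i$ be independent draws from $\mu$. Any guess of $x$ made by the master after $T$ rounds is correct with probability at most*
$$\frac{8W(T)J_T(\mu)}{tL}+\frac2{\sqrt t}.$$

**Proof.** The case $T=0$ is trivial. Fix the master's coins. Extra results can only help it, so assume that every processor in $P_r$ performs a task and reports the result in each round $r\le T$. Processor $i$ then performs $\ell_i\ge1$ executions, where $\sum_i\ell_i=W(T)$.

Let $q_\ell(k)=\mathbb E_{p\sim\mu}[p^k(1-p)^{\ell-k}]$. A transcript $\tau$ of results determines which tasks were assigned. Its probability under a result vector $y$ is
$$\Pr\nolimits_y[\tau]=\prod_iq_{\ell_i}(k_i(y,\tau)),\tag{6}$$
where $k_i(y,\tau)$ counts the results of $i$ that disagree with $y$.

Let $K_i=k_i(x,\tau)$, and let $K_i'$ count the errors in the first $\ell_i-1$ executions of $i$. Whatever the master does, $K_i'$ is distributed as $K$ in the definition of $J_{\ell_i-1}(\mu)$. Put $\pi=\pi_{\ell_i-1}(K_i')$ and
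$$\lambda_i=\Big|\ln\frac{q_{\ell_i}(K_i'+1)}{q_{\ell_i}(K_i')}\Big|=\Big|\ln\frac\pi{1-\pi}\Big|\in[0,\infty].$$
By Lemma 2(1), $\min(L,\lambda_i)\le\ln\frac2{\pi^*+1/t}\le2\psi(\pi)$. Hence, by Lemma 2(2),
$$Q=\sum_i\ell_i\min(L,\lambda_i)\qquad\text{satisfies}\qquad\mathbb EQ\le2W(T)J_T(\mu).\tag{7}$$

The Cauchy–Schwarz inequality gives $q_\ell(k)^2\le q_\ell(k-1)q_\ell(k+1)$. If $\lambda_i<\infty$, it follows that all terms $q_{\ell_i}(k)$ are positive and that $\ln q_{\ell_i}$ is a convex sequence. A convex sequence lies above the line through any two consecutive terms. Since $K_i\in\{K_i',K_i'+1\}$,
$$q_{\ell_i}(K_i+d)\ge q_{\ell_i}(K_i)\,e^{-|d|\lambda_i}\qquad\text{whenever }0\le K_i+d\le\ell_i.\tag{8}$$
With the convention $0\cdot\infty=0$, this is also true when $\lambda_i=\infty$.

Let $n_{ij}$ be the number of times that $i$ performs task $j$, and let $\Lambda_j=\sum_in_{ij}\lambda_i$. Let $x^j$ be $x$ with bit $j$ flipped. The flip changes $k_i$ by at most $n_{ij}$. So (6) and (8) give
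$$\Pr\nolimits_{x^j}[\tau]\ge e^{-\Lambda_j}\Pr\nolimits_x[\tau].$$
Moreover,
$$\sum_j\min(L,\Lambda_j)\le\sum_j\sum_in_{ij}\min(L,\lambda_i)=Q.$$
If $Q\le tL/4$, then at least $t/2$ tasks have $\Lambda_j\le L/2$. In that case
$$\sum_y\Pr\nolimits_y[\tau]\ge\frac{\sqrt t}2\Pr\nolimits_x[\tau].$$
Each transcript determines a single guess. So the probability that the guess is correct and $Q\le tL/4$ is at most
$$2^{-t}\sum_\tau\frac2{\sqrt t}\sum_y\Pr\nolimits_y[\tau]=\frac2{\sqrt t}.$$
By (7) and Markov's inequality, $\Pr[Q>tL/4]\le8W(T)J_T(\mu)/(tL)$. ∎

**Theorem 2.** *Fix any crash schedule and any distribution $\mu$. Let $x$ be uniform, and let the $p_i$ be independent draws from $\mu$. Every algorithm that is correct with probability at least $2/3$ has work at least $W^*/101$ with probability at least $1/2$. This holds even with an infallible master that knows $\mu$ and the schedule.*

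**Proof.** Let $T_1\ge1$ be the least $T$ with $W(T)J_T(\mu)>tL/100$. Apply Lemma 9 with $T=T_1-1$, taking the first output of any processor as the guess. The probability that the execution is correct and some processor halts before round $T_1$ is at most $0.08+2/\sqrt t$.

So with probability at least $1/2$ no processor halts before round $T_1$, and the work is at least $W(T_1)$. Finally,
$$W^*\le W(T_1)+tL/J_{T_1}(\mu)\le101\,W(T_1).\qquad∎$$

Since $W^*\ge t$, Theorems 1 and 2 give the following.

**Corollary 1.** *In $\mathcal F_{iid}$ with $t\ge n\log^*n$, the optimal work is $\Theta(W^*)$ for every distribution and every crash schedule. Algorithm DACS attains this bound without knowing either.*

### 5.2 The Additive Term

**Theorem 3.** *Let $t=n$, and let all workers be perfect, so that $W^*=n$. Consider an algorithm that is not told the crash schedule and is correct with probability $1-o(1)$ for every $x$ and every schedule with at least $n/5$ survivors. On some such schedule, with uniform $x$, its work is $\Omega(n\log^*n)$ with probability $1-o(1)$.*

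**Proof.** Let $k=\log^*n$. In each of the first $k$ rounds, crash each live processor independently with probability $1/k$, just before its compute step. This random schedule can be drawn in advance. Whp it leaves at least $n/5$ survivors, since $(1-1/k)^k\ge1/4$.

Call a task *open* if it has not been performed. Suppose that a round starts with $u=n/a$ open tasks. Condition on the history and on the task that each processor would choose in this round. At least $u/2$ open tasks are chosen by at most $2a$ processors each. These sets of processors are disjoint, so the tasks remain open independently, each with probability at least $k^{-2a}$.

If $k^{5a}\le\sqrt n$, then by Lemma 1(2), except with probability $e^{-\Omega(\sqrt n)}$, the number of open tasks after the round is at least
$$\frac{n}{4ak^{2a}}\ge\frac n{k^{5a}}.$$
For $a\ge5k$ we have $k^{5a}\le2^{2^a}$. So the iteration $a\mapsto k^{5a}$, started at $1$, needs $\Omega(\log^*n)$ steps to exceed $\sqrt n$. Whp some task therefore remains open for $\Omega(\log^*n)$ rounds.

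An output produced while a task is open is wrong with probability at least $1/2$. Hence, with probability $1-o(1)$, no processor halts during these rounds, and the work is $\Omega(n\log^*n)$. Averaging over schedules gives a fixed schedule with this property. ∎

### 5.3 Evaluating the Bounds

**Corollary 2.** *Let $\gamma,p_0\in(0,1)$ be constants, on which the hidden constants may depend, and let $\kappa=tL/n$. In parts 1–3 assume model $\mathcal F_{iid}$ with $\Omega(n)$ survivors.*

1. *If $\mu$ is supported on $[\gamma,1-\gamma]$, the optimal work is $\Theta(t\log t)$.*
2. *If $\mu$ has mass $\gamma$ at $0$ and mass $1-\gamma$ at $p_0$, the optimal work is $\Theta(t+\sqrt{nt\log t})$.*
3. *If $\mu$ has mass $\frac12$ at $0$ and is otherwise uniform on $[0,\frac12]$, the optimal work is $\Theta(t\log t/\log\kappa)$.*
4. *In $\mathcal F_{fix}$, with any number of crashes, suppose that at least a $\gamma$ fraction of every $P_r$ has $p_i=0$. Then DACS has work $O(t\log t/\log\kappa)$ whp. This is $O(t)$ when $t\ge n^{1+\Omega(1)}$.*

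**Proof.** With $\Omega(n)$ survivors, $W(T)=\Theta(nT)$. Each stated bound dominates $n\log^*n$. By Theorems 1 and 2, it remains to estimate the credibility.

*Part 1.* All posterior means lie in $[\gamma,1-\gamma]$, so $J_T=\Theta(1)$.

*Part 2.* We have $\pi_T(k)=p_0$ for $k\ge1$. Also $\Pr[K=0]\ge\gamma$ and $\pi_T(0)=\Theta((1-p_0)^T)$. So $J_T=\Theta(\min(L,T+1))$. The minimum of $nT+tL/\min(L,T+1)$ is $\Theta(t+\sqrt{ntL})$.

*Part 4 and the upper bound in part 3.* Suppose that $\nu$ has mass at least $\gamma/2$ at $0$, as every snapshot does in part 4. Then $\Pr[K=0]\ge\gamma/2$, and for $T\ge1$,
$$\pi_T(0)\le\frac2\gamma\max_pp(1-p)^T\le\frac2{\gamma T}.$$
So $J_T(\nu)=\Omega(\log T)$ for $2\le T\le t$. Take $T=\lceil\sqrt\kappa\rceil$. Then $W(T)\le nT=O(tL/\sqrt\kappa)$ and $tL/J_T=O(tL/\log\kappa)$. The same argument applies to the distribution in part 3.

*The lower bound in part 3.* By the log-convexity used in Lemma 9, $\pi_T(k)$ is nondecreasing in $k$. Thus
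$$\tfrac12\ge\pi_T(k)\ge\pi_T(0)\ge\mathbb E[p(1-p)^T]=\Omega((T+1)^{-2}),$$
and so $J_T=O(\log(T+2))$. If $T\ge\kappa$, then $W(T)=\Omega(tL)$. If $T<\kappa$, then $tL/J_T=\Omega(tL/\log\kappa)$. ∎

With $\Omega(n)$ survivors, dividing these bounds by $n$ gives the corresponding numbers of rounds. In particular, for $t=n$ the two-type population of part 2 needs $\Theta(\sqrt{\log n})$ rounds.

## 6 Conclusion

For independently drawn reliabilities and oblivious crashes, we determined the work needed to compute with undependable workers, up to a constant factor and an additive $n\log^*n$ term. It is the best trade-off between the cost of testing the workers and the cost of voting with the trust so obtained. One decentralized algorithm attains this trade-off for all distributions and schedules in the model.

The results have the following limits.

- For adversarially fixed reliabilities we prove an upper bound only. The matching lower bound uses independent draws that are also independent of the crash schedule.
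- As in [1], error probabilities depend neither on the task nor on time. Our algorithm uses this when it tests workers on a single task.
- Idle steps count as work. If they were free, one could dismiss most workers and test a few at length, which is a different problem.
- Messages are long, and a coordinator exchanges $\Theta(n)$ of them during its frame. We have not optimized the constants or proved the message bound optimal.

The main open questions are whether the same benchmark can be approached when crashes are adaptive, and what replaces $J_T$ when workers can change their error rates during the computation.
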